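# Half a derivative: the exact regularity for root-n generalization under θ∞-weak dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization bounds for $\theta_\infty$-weakly dependent processes rest on an inequality of Rio for Lipschitz functions. But the loss of a deep neural network may have a huge Lipschitz constant, and the classification loss has none. We determine the regularity that is really needed. Fix a doubling marginal distribution and a predictor with loss $g$. The empirical risk converges at rate $n^{-1/2}$ for all $\theta_\infty$-weakly dependent processes with this marginal if and only if $g$ belongs to the fractional Sobolev space $H^{1/2}$. In that case a central limit theorem holds. When the dependence coefficients are bounded by $\Theta$, the worst asymptotic variance is of exact order $\mathrm{Var}(g)+\Theta[g]^2_{H^{1/2}}$, and the second term is unavoidable for any estimator of the risk. As an application, the minimax rate for estimating the error of a nonconstant ReLU classifier is $\sqrt{\log n/n}$.

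*Keywords:* Deep neural networks, weak dependence, generalization gap, fractional Sobolev space, central limit theorem.

## 1. Introduction

The theory of deep neural networks (DNNs) for dependent data is now well developed under mixing conditions; see for instance [2, 14, 15]. Mixing is preserved by measurable transformations, so the regularity of the predictor plays no role there. This is no longer true for weak dependence conditions [7], which only control Lipschitz functions of the process. Under exponential decay of the coefficients, fast rates have been obtained for DNNs [10]. We consider the $\theta_\infty$ condition of Rio [18], which imposes no rate of decay beyond summability.

Let $\{Z_t=(X_t,Y_t),\ t\in\mathbb Z\}$ be a stationary ergodic process and $\ell$ a loss function. For a predictor $h$, set $\ell_h(x,y)=\ell(h(x),y)$ and
$$R(h)=\mathbb E\,\ell_h(Z_0),\qquad \widehat R_n(h)=\frac1n\sum_{t=1}^n\ell_h(Z_t).$$
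Assume that the $\theta_\infty$-coefficients are bounded by $\Theta$. For Lipschitz predictors, Alquier and Wintenberger [3] and Alquier, Li and Wintenberger [1] control $\widehat R_n(h)-R(h)$ with Rio's inequality. The resulting variance factor is of order $(1+\Theta)^2\mathrm{Lip}(\ell_h)^2$. The covariance inequality in [20, Proposition 3.2] gives a factor that is linear in $\mathrm{Lip}(\ell_h)$. Dedecker and Prieur [8] reach functions of bounded variation of a real variable with a bounded density, at the price of summing the square roots of the coefficients. For particular processes, such as the Bernoulli shift, very little regularity is needed [16].

Kengne and Wade [13] brought the $\theta_\infty$ condition to DNNs with general loss functions. Their Theorem 4.1 has the factor $(M+\Theta)^2$, where $M$ bounds the loss, and its exponential term involves no regularity of $h$ at all. This raises a question which, to our knowledge, has not been considered:

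*Which property of $\ell_h$ governs the generalization gap under $\theta_\infty$-weak dependence?*

The answer is neither its size nor its Lipschitz constant. It is its $H^{1/2}$ seminorm. More precisely, we obtain the following results.

- **(i) Variance bound and central limit theorem.** For any $g\in H^{1/2}$, possibly unbounded or discontinuous, we prove a non-asymptotic variance bound and a central limit theorem under the $\theta_\infty$ condition alone.
- **(ii) Converse, for each function.** For each $g$, we construct processes that attain this bound up to a constant, and we prove a matching minimax lower bound. If $g\notin H^{1/2}$, the rate $n^{-1/2}$ fails, even in probability, for some process.
- **(iii) Classification error.** With a uniform design, the $0$–$1$ loss of a nonconstant classifier is never in $H^{1/2}$. For ReLU classifiers the variance is inflated by a factor of exact order $\log n$.
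- **(iv) Depth and uniform bounds.** The worst variance can be exponential in the depth, so that [13, Theorem 4.1] does not hold as stated. We give a valid replacement.

Section 2 contains the assumptions and Section 3 recalls the DNN classes. The main results are stated in Section 4 and applied to DNNs in Section 5. All proofs are in Section 6.

## 2. Notations and assumptions

The process takes its values in a compact set $\mathcal Z\subset\mathbb R^d\times\mathbb R$ of diameter $\Delta>0$. We denote by $B(z,r)$ the closed ball of $\mathcal Z$ and by $\mu$ the law of $Z_0$. We set $\mathcal F_i=\sigma(Z_t,\ t\le i)$ and $\mathbb E_i=\mathbb E[\,\cdot\,|\mathcal F_i]$, and we write $\nu g=\int g\,d\nu$.

**Definition 2.1** ([7, 18], in the form of [1, Definition 5]). For $k\ge1$,
$$\theta_{\infty,k}(1)=\sup_{f,\ 0<t_1<\dots<t_k}\big\|\mathbb E_0f(Z_{t_1},\dots,Z_{t_k})-\mathbb Ef(Z_{t_1},\dots,Z_{t_k})\big\|_\infty ,$$
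where $f$ ranges over the functions such that $|f(z)-f(z')|\le\sum_{i\le k}\|z_i-z_i'\|$.

We use the following assumptions.

**(A1)** The process is stationary and ergodic, and $\theta_{\infty,k}(1)\le\Theta$ for all $k$, for some $\Theta>0$.

**(A2)** $\mu\le Am$ for some $A\ge1$, where $m$ is a doubling probability measure on $\mathcal Z$. That is, for some $C_m\ge2$,
$$0<m(B(z,2r))\le C_m\,m(B(z,r))\qquad\text{for all } z\in\mathcal Z,\ r>0 .$$

Assumption (A1) is assumption (A4) of [13]. Assumption (A2) covers bounded densities on a box, on a box times a finite set of labels, or on a compact manifold. Denote by $\mathcal P(\Theta,A)$ the class of processes that satisfy (A1) and (A2). Thus $\mathcal P(\Theta,1)$ consists of those with marginal exactly $m$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $C_m$, and $\asymp$ is understood with such constants.

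**Definition 2.2.** Set $V(z,z')=m(B(z,\|z-z'\|))+m(B(z',\|z-z'\|))$. For a real Borel function $g\in L^2(m)$, define
$$[g]^2=\iint_{z\ne z'}\frac{|g(z)-g(z')|^2}{\|z-z'\|\,V(z,z')}\,m(dz)\,m(dz'),\qquad H^{1/2}=\{g\in L^2(m):[g]<\infty\}.$$
For $\Lambda>0$, $[g]_\Lambda^2$ denotes the same integral restricted to the pairs whose *slope* $|g(z)-g(z')|/\|z-z'\|$ is less than $\Lambda$.

On a box of dimension $q$ with the uniform measure, $V(z,z')$ is of order $\|z-z'\|^q$. Then $[g]$ is the usual Gagliardo seminorm of order $1/2$. Note that $[g]_\Lambda\uparrow[g]$ as $\Lambda\to\infty$, and that $\mathrm{Var}_m(g)\le\Delta[g]^2$.

## 3. Deep neural networks

A DNN of depth $L$ is a function $h=A_{L+1}\circ\sigma\circ A_L\circ\dots\circ\sigma\circ A_1$, where the $A_j$ are affine maps and $\sigma(x)=\max(x,0)$ acts coordinatewise. As in [13], $\mathcal H_\sigma(L,N,B,F,S)$ is the class of networks with depth at most $L$, width at most $N$, parameters bounded by $B$, sup-norm at most $F$, and at most $S$ nonzero parameters. For a class $\mathcal H$, $\mathcal N(\mathcal H,\varepsilon)$ is its covering number in sup-norm, with centers in $\mathcal H$.

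## 4. Generalization gap under θ∞-weak dependence

Set $S_n(g)=\sum_{t=1}^n(g(Z_t)-\mu g)$, so that $\widehat R_n(h)-R(h)=S_n(\ell_h)/n$. The first theorem shows that half a derivative is sufficient.

**Theorem 4.1.** *Assume that (A1) and (A2) hold, and let $g\in H^{1/2}$. Then, for all $n\ge1$,*
$$\frac{\|S_n(g)\|_2}{\sqrt n}\le\sqrt{\mathrm{Var}_\mu(g)}+C\sqrt{A\Theta}\,[g].\tag{4.1}$$
*Moreover, $v(g)=\lim_n n^{-1}\mathbb ES_n(g)^2$ exists, and $S_n(g)/\sqrt n$ converges in distribution to the centered Gaussian law with variance $v(g)$.*

The next theorem is a converse, which holds for each individual function.

**Theorem 4.2.** *Let $m$ be doubling, $g\in L^2(m)$ and $\Theta>0$.*

*(i) Let $\Lambda>0$ be such that $[g]_\Lambda>0$. There is a finitely dependent process in $\mathcal P(\Theta,1)$ such that, for all $n\ge C\Theta\Lambda^2/[g]_\Lambda^2$,*
$$\mathbb ES_n(g)^2\ge c\,n\,\Theta\,[g]_\Lambda^2.\tag{4.2}$$
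*For the same values of $n$,*
$$\inf_{\widetilde R}\ \sup_{\mathcal P(\Theta,2)}\mathbb E\big(\widetilde R-\mu g\big)^2\ge c\,\frac{\Theta\,[g]_\Lambda^2}{n},\tag{4.3}$$
*where the infimum is over all estimators based on $Z_1,\dots,Z_n$.*

*(ii) If $[g]=\infty$, there are a process in $\mathcal P(\Theta,1)$ and a sequence $n_l\to\infty$ such that $|S_{n_l}(g)|/\sqrt{n_l}\to\infty$ in probability.*

These two theorems give the announced characterization.

**Corollary 4.3.** *Let $m$ be doubling, $g\in L^2(m)$ and $\Theta>0$. The following are equivalent:*

*(a) $g\in H^{1/2}$;*

*(b) $S_n(g)/\sqrt n$ is asymptotically Gaussian for every process in $\mathcal P(\Theta,1)$;*

*(c) $S_n(g)/\sqrt n$ is tight for every process in $\mathcal P(\Theta,1)$.*

*When they hold,*
$$\sup_{\mathcal P(\Theta,1)}v(g)\ \asymp\ \mathrm{Var}_m(g)+\Theta\,[g]^2 .$$
*If in addition $\Theta\ge\Delta$, the minimax risk in (4.3) is of order $\Theta[g]^2/n$ for all large $n$, and the empirical mean attains this order.*

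**Remark 4.4.** Every $\alpha$-Hölder function with $\alpha>1/2$ belongs to $H^{1/2}$. On $[0,1]$ with the uniform measure, the Weierstrass function $\sum_k2^{-k/2}\cos(2^k\pi x)$ is $\frac12$-Hölder and does not. So $1/2$ is also the exact threshold on the Hölder scale, and the endpoint is excluded.

## 5. Application to DNN predictors

In Corollaries 5.1 and 5.2, $\mathcal Z=[0,1]^d\times\{-1,1\}$ with the Euclidean norm, and $m$ is the uniform distribution.

### 5.1 The classification error

**Corollary 5.1.** *Let $h$ be measurable, and assume that $G=\{h>0\}$ has Lebesgue measure in $(0,1)$. Consider the $0$–$1$ loss of the classifier equal to $1$ on $G$ and to $-1$ elsewhere.*

*(i) For every $\Theta>0$, there is a process in $\mathcal P(\Theta,1)$ for which $\sqrt n\,(\widehat R_n(h)-R(h))$ is not tight.*

*(ii) If $h$ is a ReLU network, then for all large $n$,*
$$c_h\frac{\Theta\log n}{n}\le\inf_{\widetilde R}\sup_{\mathcal P(\Theta,2)}\mathbb E\big(\widetilde R-R(h)\big)^2\le\sup_{\mathcal P(\Theta,2)}\mathbb E\big(\widehat R_n(h)-R(h)\big)^2\le C_h\frac{\Theta\log n}{n},$$
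*where $c_h,C_h>0$ depend only on $h$ and $d$.*

The proof also shows that, if the jump of the loss is replaced by a ramp of width $\rho$, the asymptotic variance is $O(1+\Theta\log(1/\rho))$. The Lipschitz bounds of [18] and [20] give the orders $\rho^{-2}$ and $\rho^{-1}$.

### 5.2 Depth and uniform bounds

Let $d=1$, and let $h_L$ be the $L$-th iterate of the tent map $x\mapsto2\sigma(x)-4\sigma(x-\frac12)$. This is the sawtooth network of Telgarsky [19]. It belongs to $\mathcal H_\sigma(L,2,4,1,6L)$.

**Corollary 5.2.** *For the loss $\ell(u,y)=|u-y|$, we have $\sup_{\mathcal P(\Theta,1)}v(\ell_{h_L})\asymp1+\Theta2^L$. Moreover, there are absolute constants $c_1>0$ and $C_1\in\mathbb N$ such that, for each $L\ge1$, some process in $\mathcal P(1,1)$ satisfies*
$$P\big(R(h_L)-\widehat R_n(h_L)>c_1\big)\ge c_1\qquad\text{for }n=C_12^L.$$

With $\nu_0=1/2$ and the covering bound used there, [13, Theorem 4.1] would bound this probability by $\exp\big(O(L^2\log(L+1))-c_1\sqrt n\big)$, which tends to zero. That statement therefore needs a further hypothesis, because its proof applies Rio's inequality to $\ell_h$ without the Lipschitz constant. Truncating $\sigma$ at $1$ and $\ell$ at $2$, so that both are bounded as in [13], does not change the example.

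Half a derivative also yields a uniform bound, provided that it is measured in a stronger way. For continuous $g$, set
$$\Gamma(g)^2=\int\sup_{z'\ne z}\frac{|g(z)-g(z')|^2}{\|z-z'\|}\,\mu(dz).$$
This is a mean-square version of the average Hölder slope of Hanneke, Kontorovich and Kornowski [12].

**Proposition 5.3.** *Assume that (A1) holds, with an arbitrary marginal, and that $\ell$ is $\mathcal K_\ell$-Lipschitz. Let $\mathcal H\subset\mathcal H_\sigma(L,N,B,F,S)$ be such that $0\le\ell_h\le M$ and $\Gamma(\ell_h)\le\Gamma$ for all $h\in\mathcal H$. Set $\tau_n=M/2+\Gamma\sqrt\Theta\log_2(4n)$. Then, for all $n\ge1$ and $\varepsilon>0$,*
$$P\Big(\sup_{h\in\mathcal H}|R(h)-\widehat R_n(h)|>\varepsilon\Big)\le2\,\mathcal N\Big(\mathcal H,\frac{\varepsilon}{4\mathcal K_\ell}\Big)\exp\Big(-\frac{n\varepsilon^2}{8\tau_n^2}\Big).$$

**Remark 5.4.** We always have $\Gamma(\ell_h)^2\le M\,\mathrm{Lip}(\ell_h)$. For $h_L$, the factor $\tau_n^2$ thus matches Corollary 5.2 up to logarithms. Unlike the results of Section 4, Proposition 5.3 is not claimed to be sharp for every predictor.

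## 6. Proofs of the main results

Throughout, $r_k=2^{-k}\Delta$ for $k\ge0$, and $W$ is the Wasserstein distance of order one.

### 6.1 Preliminary lemmas

**Lemma 6.1.** *Assume (A1), and let $\nu_t$ be the conditional law of $Z_t$ given $\mathcal F_0$. Then $\sum_{t\ge1}W(\nu_t,\mu)\le\Theta$ almost surely.*

*Proof.* Apply Definition 2.1 to $f=\sum_{t\le k}f_t(z_t)$, where the $f_t$ range over a countable dense set of $1$-Lipschitz functions. Outside one null set, $\sum_{t\le k}(\nu_tf_t-\mu f_t)\le\Theta$ for all these choices and all $k$. Take the supremum over each $f_t$ and use the Kantorovich–Rubinstein duality. ∎

The next lemma uses the standard construction of partitions of unity on a doubling space.

**Lemma 6.2.** *There is a family of indices $Q$, each with a level $k\ge0$, and finitely many at each level, with the following properties.*

*(a) To each $Q$ of level $k$ correspond the radius $r_Q=r_k$, a ball $B_Q$ of radius $2r_Q$ and mass $m_Q=m(B_Q)$, and a function $\psi_Q$ such that $0\le\psi_Q\le\mathbf 1_{B_Q}$ and $\mathrm{Lip}(\psi_Q)\le C/r_Q$.*

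*(b) At each level, every point belongs to $B_Q$ for at most $C$ indices $Q$.*

*(c) Every $g\in H^{1/2}$ is the limit in $L^2(m)$ of functions $g_q=g_0+\sum_{Q\text{ of level}<q}c_Q\psi_Q$, where $g_0$ is constant and*
$$\sum_Q\frac{c_Q^2\,m_Q}{r_Q}\le C[g]^2.\tag{6.1}$$

*Proof.* Let $\mathcal X_k$ be a maximal subset of $\mathcal Z$ with mutual distances larger than $r_k$. In particular, $\mathcal X_0$ is a single point. By doubling, a ball of radius $4r_k$ contains at most $C$ points of $\mathcal X_k$ and at most $C$ points of $\mathcal X_{k+1}$.

The functions $(2-\|\cdot-x\|/r_k)_+$, $x\in\mathcal X_k$, have sum at least $1$. Dividing them by their sum gives a partition of unity $(\phi_{k,x})$, where $\phi_{k,x}$ is $C/r_k$-Lipschitz and vanishes outside $B(x,2r_k)$.

Let $\bar g_{k,x}$ be the $m$-average of $g$ over $B(x,r_k)$, and set $g_k=\sum_x\bar g_{k,x}\phi_{k,x}$. By Jensen's inequality and doubling, the maps $g\mapsto g_k$ are uniformly bounded on $L^2(m)$. Since $g_k\to g$ uniformly for continuous $g$, we get $g_k\to g$ in $L^2(m)$ for all $g$.

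The indices of level $k$ are the triples $Q=(k,x,x')$ with $x\in\mathcal X_k$, $x'\in\mathcal X_{k+1}$ and $\|x-x'\|\le3r_k$. Set
$$B_Q=B(x,2r_k),\qquad\psi_Q=\phi_{k,x}\,\phi_{k+1,x'},\qquad c_Q=\bar g_{k+1,x'}-\bar g_{k,x}.$$
Then (a) and (b) hold, and $g_{k+1}-g_k$ is the sum of the $c_Q\psi_Q$ of level $k$.

The two balls in the definition of $c_Q$ lie in $B'_Q=B(x,4r_k)$ and have mass at least $c\,m_Q$. Hence
$$\frac{c_Q^2m_Q}{r_Q}\le\frac{C}{r_Qm_Q}\iint_{B_Q'\times B_Q'}|g(z)-g(z')|^2\,m(dz)\,m(dz').$$
If $z,z'\in B'_Q$, then $\|z-z'\|\le8r_Q$ and $V(z,z')\le Cm_Q$. Summing a geometric series over the levels, we get, for $z\neq z'$,
$$\sum_{Q:\ z,z'\in B_Q'}\frac1{r_Qm_Q}\le\frac C{\|z-z'\|\,V(z,z')} .$$
This proves (6.1). ∎

The main geometric point is that one transport cost controls all locations and all scales at once, with an exponent larger than $1$. Set $D=\log_2C_m\ge1$ and $p=1+1/(2D)\in(1,3/2]$. Under (A2), define
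$$\xi_Q=\frac{\psi_Q-\mu\psi_Q}{Am_Q},\qquad w_Q=A\,r_Q\,m_Q .$$
Note that $\mu|\xi_Q|\le2$.

**Lemma 6.3.** *Assume (A2). For every probability measure $\nu$ on $\mathcal Z$,*
$$\sum_Qw_Q\,|\nu\xi_Q|^p\le C\,W(\nu,\mu).$$

*Proof.* Let $\pi$ be an optimal coupling of $z\sim\mu$ and $z'\sim\nu$. For $i\in\mathbb Z$, set
$$\pi_{Q,i}=\pi\big(2^{i-1}r_Q<\|z-z'\|\le2^ir_Q,\ \text{ and } z\in B_Q\text{ or }z'\in B_Q\big).$$
On this event, $z$ is within distance $(2+2^i)r_Q$ of the center of $B_Q$. With $i_\pm=\max(\pm i,0)$, we therefore have
$$\pi_{Q,i}\le CAm_Q2^{Di_+},\qquad|\nu\psi_Q-\mu\psi_Q|\le C\sum_i2^{-i_-}\pi_{Q,i}.$$
Let $\epsilon=(p-1)/2\le1/4$. Hölder's inequality and the identity $D(p-1)=1/2$ give
$$|\nu\psi_Q-\mu\psi_Q|^p\le C\sum_i2^{\epsilon|i|-pi_-}\pi_{Q,i}^p\le C(Am_Q)^{p-1}\sum_i2^{\epsilon|i|-pi_-+i_+/2}\pi_{Q,i}.$$
For both signs of $i$, the last exponent is at most $i-\epsilon|i|$. Thus
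$$w_Q|\nu\xi_Q|^p\le C\sum_i2^{-\epsilon|i|}\,2^ir_Q\,\pi_{Q,i}.$$
For fixed $i$, a pair $(z,z')$ is counted at one level at most, and there at most $C$ times. Hence $\sum_Q2^ir_Q\pi_{Q,i}\le C\,W(\nu,\mu)$. It remains to sum over $i$. ∎

The last lemma is proved by the classical convex function method for martingales. We use the convention $0/0=0$.

**Lemma 6.4.** *Let $(M_t)_{t\ge1}$ be a bounded reverse martingale, $a_t=\mathbb E|M_t|$, and $1<p<2$. Then*
$$\sum_{t\ge1}\mathbb E\,\frac{(M_t-M_{t+1})^2}{\max(|M_t|,|M_{t+1}|,a_t)^p}\le C_p\,a_1^{2-p},$$
*where $C_p$ depends only on $p$.*

*Proof.* The sequence $(a_t)$ is nonincreasing, and the terms with $a_t=0$ vanish. Fix $b=2^{-j}a_1>0$ with $j\ge1$. The set $I_b=\{t:b<a_t\le2b\}$ is an interval of integers. Define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and $\varphi''(x)=\max(|x|,b)^{-p}$. Then $0\le\varphi(x)\le\frac p{p-1}b^{1-p}|x|$. By Taylor's formula,
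$$\varphi(M_t)-\varphi(M_{t+1})-\varphi'(M_{t+1})(M_t-M_{t+1})\ge\frac{(M_t-M_{t+1})^2}{2\max(|M_t|,|M_{t+1}|,b)^p}.$$
The third term on the left has mean zero. Take expectations and telescope over $I_b$, if it is nonempty. Its contribution to the sum is at most
$$2\,\mathbb E\varphi(M_{\min I_b})\le\frac{4p}{p-1}\,b^{2-p}.$$
Since $p<2$, these bounds are summable over $j$. ∎

### 6.2 Proof of Theorem 4.1

We use the projections $\Pi_i=\mathbb E_i-\mathbb E_{i-1}$, as in Gordin [9] and Hannan [11]. The new ingredient is the choice of random weights in Step 1.

**Step 1.** Let $f=\sum_{Q\in\mathcal Q}c_Q\psi_Q$, where $\mathcal Q$ is finite. Set $\delta_t=\Pi_0f(Z_t)$, so that $\delta_t=\sum_{Q\in\mathcal Q}Am_Qc_Q\,\Pi_0\xi_Q(Z_t)$. For $t\ge1$, define
$$a_{Q,t}=\mathbb E|\mathbb E_0\xi_Q(Z_t)|,\qquad\rho_{Q,t}=\max\big(|\mathbb E_0\xi_Q(Z_t)|,\ |\mathbb E_{-1}\xi_Q(Z_t)|,\ a_{Q,t}\big)^p .$$
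By Lemmas 6.1 and 6.3, $\sum_{t\ge1}\sum_Qw_Q|\mathbb E_0\xi_Q(Z_t)|^p\le C\Theta$ almost surely. The same bound holds with $\mathbb E_{-1}$ by stationarity, and with $a_{Q,t}$ by Jensen's inequality. Hence
$$\sum_{t\ge1}\sum_Qw_Q\,\rho_{Q,t}\le C\Theta\qquad\text{almost surely.}$$
The Cauchy–Schwarz inequality now gives, almost surely,
$$\Big(\sum_{t\ge1}|\delta_t|\Big)^2\le C\Theta\sum_{Q\in\mathcal Q}\frac{A\,c_Q^2m_Q}{r_Q}\sum_{t\ge1}\frac{(\Pi_0\xi_Q(Z_t))^2}{\rho_{Q,t}}.$$
By stationarity, $(\mathbb E_0\xi_Q(Z_t),\mathbb E_{-1}\xi_Q(Z_t))$ has the law of $(M_t,M_{t+1})$, where $M_t=\mathbb E_{-t}\xi_Q(Z_0)$ is a bounded reverse martingale with $\mathbb E|M_1|\le2$. By Lemma 6.4, each inner sum has expectation at most $C$. Therefore
$$\mathbb E\Big(\sum_{t\ge1}|\delta_t|\Big)^2\le CA\Theta\sum_{Q\in\mathcal Q}\frac{c_Q^2m_Q}{r_Q}.$$

**Step 2.** Since $f$ is Lipschitz, Lemma 6.1 shows that $\mathbb E_iS_n(f)\to0$ in $L^2$ as $i\to-\infty$. So $S_n(f)$ is the orthogonal sum of the $\Pi_iS_n(f)$, $i\le n$. The variable $\Pi_iS_n(f)$ has the law of $\sum_{t\in I_i}\delta_t$, where $I_i=\{t\ge0:1\le i+t\le n\}$. Each $t\ge0$ belongs to exactly $n$ of the sets $I_i$. With $\Upsilon=\sum_{t\ge0}|\delta_t|$, we obtain
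$$\mathbb ES_n(f)^2\le\mathbb E\Big[\Upsilon\sum_i\sum_{t\in I_i}|\delta_t|\Big]=n\,\mathbb E\Upsilon^2 .$$
Since $\mathbb E\delta_0^2\le\mathrm{Var}_\mu(f)$, Step 1 yields
$$\frac{\|S_n(f)\|_2}{\sqrt n}\le\sqrt{\mathrm{Var}_\mu(f)}+C\Big(A\Theta\sum_{Q\in\mathcal Q}\frac{c_Q^2m_Q}{r_Q}\Big)^{1/2}.\tag{6.2}$$
Apply (6.2) to $g_q-g_0$ and let $q\to\infty$ with $n$ fixed. As $g_q\to g$ in $L^2(\mu)$, (6.1) gives (4.1).

**Step 3.** Apply (6.2) to $g_{q'}-g_q$ and let $q'\to\infty$. Since the series (6.1) converges,
$$\lim_{q\to\infty}\ \sup_n\ n^{-1/2}\|S_n(g-g_q)\|_2=0.\tag{6.3}$$
For fixed $q$, Lemma 6.1 shows that $\chi_t=\sum_{u>t}(\mathbb E_tg_q(Z_u)-\mu g_q)$ is bounded by $\Theta\,\mathrm{Lip}(g_q)$. The variables $g_q(Z_t)-\mu g_q+\chi_t-\chi_{t-1}$ are bounded, stationary and ergodic martingale differences. Such a sequence satisfies the central limit theorem [4, Theorem 18.3]. So $v(g_q)$ exists, and $S_n(g_q)/\sqrt n$ is asymptotically Gaussian with this variance. By (6.3), $v(g)$ exists and equals $\lim_qv(g_q)$, and the central limit theorem passes to $g$. ∎

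### 6.3 Proof of Theorem 4.2

We start from an i.i.d. sample and move each point several times, up or down along $g$. Steeper moves keep their direction for a longer time. A single Brownian motion chooses all the directions, so that their effects add up.

**Step 1: links.** A *link of slope $\Lambda$* is a symmetric Borel function $\kappa\ge0$ on $\mathcal Z^2$ such that $\int\kappa(z,z')\,m(dz')\le1$ for all $z$, and which vanishes except on pairs of slope at least $\Lambda$. Its *gain* is
$$\gamma=\iint|g(z)-g(z')|\,\kappa(z,z')\,m(dz)\,m(dz')\le2\,m|g|.$$
Multiplying a link by a number in $[0,1]$ gives a link.

Let $I(\Lambda)$ be the part of $[g]^2$ that comes from pairs with slope in $[\Lambda,16\Lambda)$. We claim that $I(\Lambda)\le C\Delta\Lambda^2$, and that there is a link of slope $\Lambda$ with
$$\Lambda\gamma\ge c\,I(\Lambda).\tag{6.4}$$

To see this, let $\kappa_k=1/(C_mV)$ on the pairs with slope in $[\Lambda,16\Lambda)$ and distance in $(r_{k+1},r_k]$, and $\kappa_k=0$ elsewhere. By doubling, $b_k(z)=\int\kappa_k(z,z')\,m(dz')\le1$. Set $H=\sum_kr_k\,mb_k\le2\Delta$. Then $I(\Lambda)\le256\,C_m\Lambda^2H$, which is the first claim.

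Say that $z$ is *saturated at level $k$* if $\sum_{l<k}b_l(z)>4$. Define
$$\kappa(z,z')=\frac15\sum_k\kappa_k(z,z')\,\mathbf 1\{\text{neither }z\text{ nor }z'\text{ is saturated at level }k\}.$$
This is a link. If $k_0$ is the first level at which $z$ is saturated, then
$$\sum_{k\ge k_0}r_kb_k(z)\le r_{k_0-1}\le\frac14\sum_{l<k_0}r_lb_l(z).$$
By symmetry, the discarded pairs carry at most $H/4+H/4$ of $H$. Hence
$$\gamma\ge\Lambda\iint\|z-z'\|\,\kappa\,dm\,dm\ge\Lambda H/20,$$
which proves (6.4).

**Step 2: the process.** To a link and a sign $s=\pm1$ we attach a Markov kernel $K^s$. From $z$, it jumps to $z'$ with $m$-density $\kappa(z,z')\mathbf 1\{s(g(z')-g(z))>0\}$, and otherwise it stays at $z$. Set
$$e(z)=\int\kappa(z,z')\,\mathrm{sign}(g(z)-g(z'))\,m(dz').$$
The symmetry of $\kappa$ gives
$$mK^s=(1+se)\,m,\qquad|e|\le1,\qquad m(eg)=\gamma/2.\tag{6.5}$$
It also gives, for $U\sim m$ and $U'\sim K^s(U,\cdot)$,
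$$\mathbb E|g(U')-g(U)|=\gamma/2,\qquad\mathbb E\|U'-U\|\le\gamma/(2\Lambda).\tag{6.6}$$

Now take links indexed by $j=1,\dots,J$, with slopes $\Lambda_j$ and gains $\gamma_j$. Take real numbers $T_j>0$ with $T_{j+1}\ge256\,T_j$, and set
$$\Xi=\sum_j\frac{T_j\gamma_j}{\Lambda_j},\qquad\Sigma=\sum_j\sqrt{T_j}\,\gamma_j .$$
Let $\omega$ be a two-sided Brownian motion with drift $a$, where $0\le a\sqrt{T_J}\le1/2$. Define
$$s_j(t)=\mathrm{sign}(\omega_{t-T_j}-\omega_{t-2T_j}).$$
For each $t\in\mathbb Z$, draw $U_0(t)\sim m$, then successively $U_j(t)\sim K_j^{s_j(t)}(U_{j-1}(t),\cdot)$, and set $Z_t=U_J(t)$. These draws use auxiliary variables $\zeta_t$, which are i.i.d. and independent of $\omega$. The process $(Z_t)$ is stationary and finitely dependent, hence ergodic. Denote its law by $P_a$ and its marginal by $\mu_a$.

For fixed $t$, the intervals $(t-2T_j,t-T_j]$ are disjoint, so the signs $s_j(t)$ are independent. With $\Phi$ the standard normal distribution function, their means $\beta_j=2\Phi(a\sqrt{T_j})-1$ satisfy
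$$a\sqrt{T_j}/2\le\beta_j\le a\sqrt{T_j},\qquad\prod_j(1+\beta_j)\le e^{8/15}<2 .$$
Thus $(U_j(t))_j$ is a Markov chain with kernels
$$\bar K_j=\tfrac{1+\beta_j}2K_j^++\tfrac{1-\beta_j}2K_j^- .$$
By (6.5), $m\bar K_j=(1+\beta_je_j)m$, and so
$$m\bar K_i\bar K_{i+1}\cdots\bar K_j\le2m\qquad\text{for all }i\le j.\tag{6.7}$$
In particular $\mu_a\le2m$. When $a=0$, every $U_j(t)$ has law $m$.

**Step 3: the dependence coefficients.** We show that
$$\theta_{\infty,k}(1)\le6\,\Xi\qquad\text{for all }k.\tag{6.8}$$
Let $\mathcal G\supset\mathcal F_0$ be generated by the increments of $\omega$ on $(-\infty,0]$ and by $(\zeta_t)_{t\le0}$. For $t\ge1$, let $j(t)$ be the first $j$ with $2T_j>t$, and $j(t)=J+1$ if there is none. Set $Z_t^*=U_{j(t)-1}(t)$. This variable depends only on $\zeta_t$ and on increments of $\omega$ in $(0,t]$. So the sequence $(Z^*_t)_{t\ge1}$ is independent of $\mathcal G$.

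Condition on $\mathcal G$ and on the signs $s_i(t)$, $i\ge j(t)$. These are jointly independent of $Z_t^*$, whose conditional law is therefore at most $2m$, by (6.7). Each kernel $K_i^\pm$ maps $m$ to a measure at most $2m$. Hence, for $i\ge j(t)$, the conditional law of $U_{i-1}(t)$ is at most $2^{1+i-j(t)}m$. By (6.6),
$$\mathbb E\big[\|Z_t-Z_t^*\|\,\big|\,\mathcal G\big]\le\sum_{i\ge j(t)}2^{i-j(t)}\frac{\gamma_i}{\Lambda_i}.$$
For $j\le J$, at most $2T_j$ integers $t\ge1$ satisfy $j(t)=j$. Therefore
$$\sum_{t\ge1}\mathbb E\big[\|Z_t-Z_t^*\|\,\big|\,\mathcal G\big]\le2\sum_i\frac{\gamma_i}{\Lambda_i}\sum_{j\le i}2^{i-j}T_j\le3\,\Xi .$$
For $f$ as in Definition 2.1, both $\mathbb E_0f(Z_{t_1},\dots,Z_{t_k})$ and its mean are thus within $3\Xi$ of $\mathbb Ef(Z^*_{t_1},\dots,Z^*_{t_k})$. This proves (6.8).

**Step 4: the effect of the drift.** By telescoping,
$$\mu_ag-mg=\sum_j\beta_j\,m\big(e_j\,\bar K_{j+1}\cdots\bar K_Jg\big).$$
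By (6.6) and (6.7), $m|\bar K_{j+1}\cdots\bar K_Jg-g|\le\sum_{i>j}\gamma_i$. Moreover, $\sum_{j<i}\beta_j\le a\sqrt{T_i}/15$. With (6.5), we get
$$\mu_ag-mg\ge\sum_j\frac{\beta_j\gamma_j}2-\sum_i\gamma_i\sum_{j<i}\beta_j\ge\Big(\frac14-\frac1{15}\Big)a\Sigma\ge\frac{a\Sigma}6.\tag{6.9}$$

The sample $Z_1,\dots,Z_n$ is a function of the $\zeta_t$ and of the increments of $\omega$ on an interval of length $n'=n+2T_J$. By the Cameron–Martin formula, its laws under $P_a$ and $P_0$ satisfy
$$\chi^2\le e^{a^2n'}-1,\qquad\mathrm{KL}\le a^2n'/2.\tag{6.10}$$
By the Cauchy–Schwarz inequality, as in the Chapman–Robbins bound,
$$(na\Sigma/6)^2\le(e^{a^2n'}-1)\,\mathrm{Var}_{P_0}\Big(\sum_{t\le n}g(Z_t)\Big).$$
Letting $a\to0$, we obtain under $P_0$
$$\mathbb ES_n(g)^2\ge\frac{n^2\,\Sigma^2}{36\,(n+2T_J)}.\tag{6.11}$$

**Step 5: proof of (i).** By Step 1, $[g]_\Lambda^2=\sum_{j\ge1}I(16^{-j}\Lambda)$ is finite. Choose $J$ such that the first $J$ terms make up at least half of this sum. Take links of slopes $\Lambda_j=16^{j-J-1}\Lambda$, $1\le j\le J$, as in (6.4). Then
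$$\Omega:=\sum_j\Lambda_j\gamma_j\ge c[g]_\Lambda^2 .$$
Set $T_j=\Theta\Lambda_j^2/(6\Omega)$. This choice gives
$$6\,\Xi=\Theta,\qquad\Sigma^2=\Theta\Omega/6,\qquad T_J\le C\Theta\Lambda^2/[g]^2_\Lambda .$$
So $P_0\in\mathcal P(\Theta,1)$ and $P_a\in\mathcal P(\Theta,2)$. For $n\ge T_J$, (6.11) gives (4.2).

For such $n$, take $a=1/(2\sqrt n)$. By (6.10) and Pinsker's inequality, the two laws of the sample are at total variation distance at most $1/2$. Le Cam's two-point argument and (6.9) show that, for any estimator, the sum of the two quadratic risks is at least
$$\tfrac14(\mu_ag-mg)^2\ge c\,\Sigma^2/n .$$
This is (4.3).

**Step 6: proof of (ii).** Take $a=0$. Since $[g]=\infty$ and $I(\Lambda)\le C\Delta\Lambda^2$, every tail of the series $\sum_{j\ge0}I(16^j)$ diverges. We build an infinite sequence of links in successive finite blocks $\mathcal J_1,\mathcal J_2,\dots$

By (6.4), after scaling the links down, we can choose the block $\mathcal J_l$ so that
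$$\sum_{j\in\mathcal J_l}\Lambda_j\gamma_j=4^l ,$$
with slopes that are consecutive powers of $16$ above any prescribed threshold. For $j\in\mathcal J_l$, set $T_j=\Theta\,8^{-l}\Lambda_j^2/6$.

Let $Z^{(l)}$ be the process built from the first $l$ blocks, and $S_n^{(l)}$ the corresponding centered sum. For this process, $\Sigma^2\ge\Theta2^l/6$. A stationary, finitely dependent and square integrable sequence satisfies the central limit theorem [6, Theorem 6.4.2]. By (6.11), the limiting variance $v_l$ is at least $\Theta2^l/216$. So we can choose $n_l>n_{l-1}$ such that
$$P\big(|S^{(l)}_{n_l}|\le l\sqrt{n_l}\big)\le l/\sqrt{v_l}.$$
We then take the threshold of the next block so large that the inequalities $T_{j+1}\ge256\,T_j$ persist and $\sum_{j\in\mathcal J_{l+1}}\gamma_j\le2^{-l}/n_l$.

By (6.6), $\sum_j\mathbb E\|U_j(t)-U_{j-1}(t)\|<\infty$. Hence $Z_t=\lim_jU_j(t)$ exists almost surely and has law $m$. The process $(Z_t)$ is a factor of an i.i.d. sequence, so it is stationary and ergodic. Step 3 applies unchanged with $J=\infty$, and $6\Xi=\Theta\sum_{l\ge1}2^{-l}=\Theta$. Thus the process belongs to $\mathcal P(\Theta,1)$.

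All the $U_j(t)$ have law $m$. Approximating $g$ in $L^1(m)$ by continuous functions, we see that $g(U_j(t))\to g(Z_t)$ in $L^1$. By (6.6),
$$\mathbb E|g(Z_t)-g(Z_t^{(l)})|\le\frac12\sum_{l'\ge l}\frac{2^{-l'}}{n_{l'}}\le\frac1{n_l}.$$
So $\mathbb E|S_{n_l}(g)-S^{(l)}_{n_l}|\le1$, and
$$P\big(|S_{n_l}(g)|\le(l-1)\sqrt{n_l}\big)\le l/\sqrt{v_l}+1/\sqrt{n_l}\longrightarrow0.\qquad∎$$

### 6.4 Proof of Corollary 4.3

Theorem 4.1 gives (a)⇒(b), the implication (b)⇒(c) is clear, and Theorem 4.2(ii) gives (c)⇒(a).

The upper bound on $v(g)$ follows from (4.1). For the lower bound, the i.i.d. process has $v(g)=\mathrm{Var}_m(g)$, and (4.2) with $\Lambda\to\infty$ gives $\sup v(g)\ge c\Theta[g]^2$.

Finally, $\mathrm{Var}_\mu(g)\le2\Delta[g]^2$ when $\mu\le2m$. The last assertion thus follows from (4.1) and from (4.3) with a fixed large $\Lambda$. ∎

### 6.5 Proof of Corollary 5.1

Here the constants may depend on $h$ and $d$. The loss is $g(x,y)=(1+y)/2-y\mathbf 1_G(x)$. For pairs with the same label, $V\asymp\|x-x'\|^d$. For any function bounded by $1$, the pairs with different labels contribute at most $C$ to its squared seminorm.

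*Lower bounds.* That indicators are not in $H^{1/2}$ is classical [5]. We need a quantitative form. Set
$$F(r)=\iint_{r<\|x-x'\|\le2r}|\mathbf 1_G(x)-\mathbf 1_G(x')|\,dx\,dx'.$$
Inserting the midpoint of $x$ and $x'$ and changing variables gives $F(2r)\le2^{d+1}F(r)$. Since $G$ is nontrivial, $F(r_*)>0$ for some $r_*$. Hence $F(r)\ge c\,r^{d+1}$ for all $r=2^{-k}r_*$, $k\geq 0$.

Each such $r\ge1/\Lambda$ contributes at least $c$ to $[g]_\Lambda^2$. So $[g]_\Lambda^2\ge c\log\Lambda$ for large $\Lambda$. Part (i) follows from Theorem 4.2(ii). The first inequality of part (ii) follows from (4.3) with $\Lambda=\sqrt n$.

*Upper bound.* For a ReLU network, the boundary $\partial G$ relative to the cube lies in finitely many hyperplanes. Its $r$-neighborhood thus has volume at most $Cr$. For $\rho\le1/2$, set
$$u(x)=\min\big(1,\ \mathrm{dist}(x,[0,1]^d\setminus G)/\rho\big),\qquad\tilde g(x,y)=(1+y)/2-yu(x).$$
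Then $m(g-\tilde g)^2\le C\rho$. If $\|x-x'\|=r$, the difference $|u(x)-u(x')|$ is at most $\min(1,r/\rho)$. It vanishes unless $x$ is within $r+\rho$ of $\partial G$. Therefore
$$[\tilde g]^2\le C+C\int_0^{\sqrt d}\min(1,r/\rho)^2\,(r+\rho)\,\frac{dr}{r^2}\le C\log(1/\rho).$$
Take $\rho=1/n$. By Minkowski's inequality, $\|S_n(g-\tilde g)\|_2\le Cn\sqrt\rho=C\sqrt n$. By (4.1), $\mathbb ES_n(\tilde g)^2\le Cn(1+\Theta\log n)$. This gives the last inequality of (ii) for large $n$. ∎

### 6.6 Proof of Corollary 5.2

Here $g=\ell_{h_L}=1-yh_L(x)$, and $\mathrm{Var}_m(g)=1/3$. The function $h_L$ has $2^L$ linear pieces, of length $2^{-L}$ and slope $\pm2^L$. The pairs with the same label in the same piece give $[g]^2\ge c2^L$. Conversely,
$$[g]^2\le C+C\int_0^1\min(1,2^Lr)^2\,\frac{dr}{r^2}\le C2^L .$$
The first assertion follows from Corollary 4.3.

All slopes are less than $\Lambda=2^{L+1}$, so that $[g]_\Lambda=[g]$. Apply (4.2) with $\Theta=1$ and $n=C_12^L$, where $C_1$ is a large integer. The variable $\eta=R(h_L)-\widehat R_n(h_L)$ is centered and bounded by $2$, and $\mathbb E\eta^2\ge c'$ for an absolute constant $c'>0$. Hence $\mathbb E\eta_+\ge c'/4$, which implies $P(\eta>c'/8)\ge c'/16$. ∎

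### 6.7 Proof of Proposition 5.3

Fix $h\in\mathcal H$, and set $g=\ell_h$ and $\eta_t=g(Z_t)-\mu g$. The Cauchy–Schwarz inequality under an optimal coupling gives $|\nu g-\mu g|\le\Gamma\sqrt{W(\nu,\mu)}$ for every $\nu$. By Lemma 6.1 and stationarity,
$$\Big|\mathbb E_i\sum_{t=i+1}^{i+q}\eta_t\Big|\le\Gamma\sqrt{\Theta q}\qquad\text{almost surely, for all }i\in\mathbb Z,\ q\ge1.\tag{6.12}$$
We now use a dyadic decomposition in the manner of Peligrad, Utev and Wu [17]. Let $\bar k=\lceil\log_2n\rceil$ and $t_k=2^k\lfloor(t-1)/2^k\rfloor$. Then
$$S_n(g)=\sum_{t\le n}(\eta_t-\mathbb E_{t-1}\eta_t)+\sum_{k<\bar k}\sum_{t\le n}(\mathbb E_{t_k}-\mathbb E_{t_{k+1}})\eta_t+\mathbb E_0S_n(g).$$

By the Azuma–Hoeffding inequality, the first sum is sub-Gaussian with variance factor $nM^2/4$.

For fixed $k$, group the terms of the second sum in blocks of length $2^{k+1}$. Only the second half of each block contributes. We get at most $2^{\bar k-k-1}$ martingale differences. By (6.12), each has conditional range of length at most $2\Gamma\sqrt{\Theta2^k}$. Their sum is thus sub-Gaussian with variance factor $n\Gamma^2\Theta$. By (6.12), so is the centered variable $\mathbb E_0S_n(g)$.

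By Hölder's inequality, the square roots of the variance factors add. Since $\bar k+1\le\log_2(4n)$, $S_n(g)$ is sub-Gaussian with variance factor $n\tau_n^2$. Hence
$$P\big(|S_n(g)|>n\varepsilon/2\big)\le2\exp\big(-n\varepsilon^2/(8\tau_n^2)\big).$$
A union bound over an $\varepsilon/(4\mathcal K_\ell)$-net of $\mathcal H$ completes the proof. ∎
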